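# Coinduction and Corecursion without Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Paulson represents lazy lists in higher-order logic as sets of labelled nodes, each of finite depth. He proves that equality of lazy lists is the greatest bisimulation and that corecursion equations for them have unique solutions. His proofs go through finite-depth approximations. This paper proves the same results, for the same representation and for any set of list elements, without approximations. Equality follows by considering one node on which two lists disagree. Corecursive functions exist by monotonicity alone. The development contains one induction and no definition by recursion on the natural numbers.

**Key words.** Higher-order logic, lazy lists, bisimulation, corecursion, final coalgebra

# 1 Introduction

A theory of infinite data structures needs a way to construct them and a way to prove them equal. Corecursion provides the first and coinduction the second. In higher-order logic (HOL), both must be derived from a concrete representation.

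Paulson [4] represents a tree by a set of nodes and defines $\mathtt{LList}\,A$, the lazy lists over a set $A$ of trees, as a greatest fixedpoint. His central result (Proposition 3) says that equality on this set is also a greatest fixedpoint:

$$\mathtt{LListD}(\mathtt{diag}\,A)=\mathtt{diag}(\mathtt{LList}\,A).$$

He then shows that corecursive functions exist (equation 23), yield lazy lists (Example 4) and are unique (Proposition 5). In categorical terms, $\mathtt{LList}\,A$ is a final coalgebra.

His proofs use two systems of approximations. For equality, trees are truncated at each depth, the effect of truncation on each constructor is computed, and the truncations are compared by induction. For corecursion, a sequence of partial results is defined by higher-order primitive recursion, and its union is shown to satisfy the required equation. Later treatments of trees [2, 6] also use approximations.

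Both systems can be dropped. As a function of its tail, the constructor $\mathtt{CONS}$ has the form

$$M\mapsto C\cup s[M],$$

where $C$ is a fixed set and $s$ moves each node deeper. If two lists with the same head disagree at a node, then their tails disagree at a shallower node. This gives coinduction. The map is also monotone for set inclusion, and this gives corecursion. The reasoning is that of Arden's rule for language equations [1] and of Rutten's coinduction principle for languages [7], applied directly to Paulson's nodes. No lemma of [4] is assumed.

§2 recalls the definitions. §3 proves that equality is a greatest fixedpoint, and §4 derives corecursion. These sections contain the entire proof. §5 examines the scope of the argument, and §6 compares it with earlier work.

# 2 Lazy lists in HOL

The definitions are Paulson's, with his abbreviations for sums and products expanded and the coercions for the type of nodes suppressed. The image of a set $M$ under a function $s$ is written $s[M]$.

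## 2.1 Nodes and trees

Fix a type $\alpha$. A *node* is a pair $(g,l)$ consisting of a position $g::\mathtt{nat}\Rightarrow\mathtt{nat}$ and a label $l::\alpha+\mathtt{nat}$, such that $g\,n=0$ for some $n$. For any such $n$, say that the node *has a zero at* $n$. A *tree* is any set of nodes.

The operation $P_k$, called `Push_Node` $k$ in [4], keeps the label of a node and changes its position from $g\,0,\ g\,1,\ \ldots$ to

$$k+1,\ g\,0,\ g\,1,\ \ldots$$

The result is again a node. The constructors are

$$\begin{aligned}
\mathtt{Numb}\,k&\equiv\{(\lambda i.\,0,\ \mathtt{Inr}\,k)\}\\
M\cdot N&\equiv P_0[M]\cup P_1[N]\\
\mathtt{NIL}&\equiv\mathtt{Numb}\,0\cdot\mathtt{Numb}\,0\\
\mathtt{CONS}\,x\,M&\equiv\mathtt{Numb}\,1\cdot(x\cdot M).
\end{aligned}$$

## 2.2 The two greatest fixedpoints

Put $\mathtt{gfp}\,\Phi\equiv\bigcup\{X\mid X\subseteq\Phi\,X\}$ and $\mathtt{diag}\,X\equiv\{(M,M)\mid M\in X\}$. Let $A$ be any set of trees; its elements may themselves be infinite. Write $F$ for Paulson's `List_Fun` $A$ and $G$ for his `LListD_Fun` $(\mathtt{diag}\,A)$:

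$$\begin{aligned}
F\,X&\equiv\{\mathtt{NIL}\}\cup\{\mathtt{CONS}\,x\,M\mid x\in A,\ M\in X\}\\
G\,r&\equiv\{(\mathtt{NIL},\mathtt{NIL})\}\cup\{(\mathtt{CONS}\,x\,M,\ \mathtt{CONS}\,x\,N)\mid x\in A,\ (M,N)\in r\}.
\end{aligned}$$

Then $\mathtt{LList}\,A\equiv\mathtt{gfp}\,F$ and $\mathtt{LListD}(\mathtt{diag}\,A)\equiv\mathtt{gfp}\,G$. A *bisimulation* is a relation $r$ such that $r\subseteq G\,r$.

# 3 Lazy list equality and coinduction

## 3.1 Bisimilar lists are equal

Let $s\equiv P_1\circ P_1$. Images distribute over unions, so

$$\mathtt{CONS}\,x\,M=C_x\cup s[M],\qquad\text{where } C_x\equiv P_0[\mathtt{Numb}\,1]\cup P_1[P_0[x]].\tag{1}$$

All that matters about $C_x$ is that it does not depend on $M$.

**Lemma 1** Let $r$ be a relation on trees. Suppose that every pair in $r$ with unequal components has the form $(\mathtt{CONS}\,x\,M,\ \mathtt{CONS}\,x\,N)$ with $(M,N)\in r$. Then every pair in $r$ has equal components.

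**Proof** Call a node *bad* if it belongs to exactly one component of some pair in $r$. We must show that there are no bad nodes. Otherwise, let $n$ be least such that some bad node $p$ has a zero at $n$.

By the hypothesis and (1), $p$ belongs to exactly one of $C_x\cup s[M]$ and $C_x\cup s[N]$, for some $x$ and some $(M,N)\in r$. Say it belongs to the first; the other case is symmetric. Then $p\notin C_x$, so $p=s\,q$ for some $q\in M$. Also $q\notin N$, because $p\notin s[N]$. Thus $q$ is bad. But $s$ prefixes two nonzero entries to a position, so $n\geq2$ and $q$ has a zero at $n-2$. This contradicts the choice of $n$. ∎

## 3.2 Equality as a greatest fixedpoint

**Proposition 2** $\mathtt{LListD}(\mathtt{diag}\,A)=\mathtt{diag}(\mathtt{LList}\,A)$ for every set $A$ of trees.

**Proof** Every bisimulation satisfies the hypothesis of Lemma 1, and so has the form $\mathtt{diag}\,X$. By the definitions, $G(\mathtt{diag}\,X)=\mathtt{diag}(F\,X)$. Hence $\mathtt{diag}\,X$ is a bisimulation if and only if $X\subseteq F\,X$. Taking the union of all bisimulations,

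$$\mathtt{gfp}\,G=\bigcup\{\mathtt{diag}\,X\mid X\subseteq F\,X\}=\mathtt{diag}(\mathtt{gfp}\,F).\qquad∎$$

Both inclusions come from the same calculation. We have not used the injectivity of the constructors, nor even the fact that $\mathtt{gfp}$ yields a fixedpoint.

The strong coinduction rule for equality needs no further argument. Its premise, $r\subseteq G\,r\cup\mathtt{diag}(\mathtt{LList}\,A)$, also implies the hypothesis of Lemma 1.

# 4 Lazy lists and corecursion

## 4.1 Existence, uniqueness and typing

Trees form a complete lattice under inclusion. We can therefore solve a corecursion equation among arbitrary trees, and observe afterwards that the solution consists of lists. As usual, two HOL functions count as the same map on a set $S$ if they agree on $S$.

**Proposition 3** Let $A$ be a set of trees, $S$ a set of any type, and $f$ a map from $S$ to $\mathtt{unit}+(A\times S)$. Exactly one map $h$ from $S$ to trees satisfies, for all $a\in S$,

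$$h\,a=\begin{cases}\mathtt{NIL}&\text{if }f\,a=\mathtt{Inl}\,();\\ \mathtt{CONS}\,x\,(h\,b)&\text{if }f\,a=\mathtt{Inr}\,(x,b).\end{cases}\tag{2}$$

Its values belong to $\mathtt{LList}\,A$.

**Proof** *Existence.* Write (2) as $h=T\,h$, and write $h\leq k$ if $h\,a\subseteq k\,a$ for all $a\in S$. By (1), $T$ is monotone, so the Knaster–Tarski argument [8] applies. Put

$$h\,a\equiv\bigcap\{k\,a\mid T\,k\leq k\}.$$

Whenever $T\,k\leq k$ we have $h\leq k$, and so $T\,h\leq T\,k\leq k$. Hence $T\,h\leq h$. Monotonicity now gives $T(T\,h)\leq T\,h$, and therefore $h\leq T\,h$.

*Uniqueness.* If $h_1$ and $h_2$ satisfy (2), then Lemma 1 applies to the relation $\{(h_1\,a,\ h_2\,a)\mid a\in S\}$.

*Typing.* Equation (2) gives $h[S]\subseteq F(h[S])$, so $h[S]\subseteq\mathtt{gfp}\,F$. ∎

Taking $S$ to be an entire type and $A$ to be the set of all trees, we may define `LList_corec` $a\,f$ to be $h\,a$. This yields equation (23), Example 4 and Proposition 5 of [4]. By uniqueness, the operator is the same as Paulson's. The typing statement is sharper than his, since it applies to any $A$ containing the elements that $f$ emits.

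## 4.2 The final coalgebra

**Corollary 4** For every set $A$ of trees, $\mathtt{LList}\,A$ is a final coalgebra of the functor $X\mapsto\mathtt{unit}+(A\times X)$.

**Proof** Since $F$ is monotone, the dual of the existence argument above gives $\mathtt{LList}\,A=F(\mathtt{LList}\,A)$. So the equations

$$\kappa(\mathtt{Inl}\,())=\mathtt{NIL},\qquad\kappa(\mathtt{Inr}\,(x,M))=\mathtt{CONS}\,x\,M$$

define a map from $\mathtt{unit}+(A\times\mathtt{LList}\,A)$ onto $\mathtt{LList}\,A$.

The functions $P_0$ and $P_1$ are injective and have disjoint ranges, so $M\cdot N$ determines $M$ and $N$. Since $\mathtt{Numb}\,0\neq\mathtt{Numb}\,1$, it follows that $\kappa$ is a bijection. A homomorphism from a coalgebra $(S,f)$ to $(\mathtt{LList}\,A,\kappa^{-1})$ is a map into $\mathtt{LList}\,A$ satisfying (2). By Proposition 3 there is exactly one. ∎

# 5 The scope of the argument

## 5.1 Why positions must be finite

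We appealed to the finiteness of positions once, when choosing $n$ in Lemma 1. Paulson remarks that the restriction is necessary. Equation (1) shows why.

**Example 5** If nodes are not required to have a zero, then Proposition 2 fails.

**Proof** In the original setting, fix a tree $x$ and use Proposition 3 to obtain $L=\mathtt{CONS}\,x\,L$. Now admit $w\equiv(\lambda i.\,2,\ \mathtt{Inr}\,0)$ as a node. We have $w\notin L$ and $s\,w=w$. By (1), the tree $L'\equiv L\cup\{w\}$ satisfies $L'=\mathtt{CONS}\,x\,L'$. So $\{(L,L')\}$ is a bisimulation for $A=\{x\}$, although $L\neq L'$. ∎

## 5.2 Other data structures

Call an operation $c$ on families $\vec M=(M_i)_{i\in I}$ of trees *guarded* if it has the form

$$c\,\vec M=C\cup\bigcup_{i\in I}s_i[M_i],$$

where $C$ is a tree and each $s_i$ is a composite of one or more of the functions $P_k$. Examples are $\mathtt{NIL}$, $\mathtt{CONS}\,x$, the pairing $(\cdot)$ and the infinitely branching constructor $\vec M\mapsto\bigcup_kP_k[M_k]$.

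Fix any collection of guarded operations, possibly of different arities. Let $F'X$ consist of the trees $c\,\vec M$ with $c$ in the collection and every $M_i\in X$. Let $G'r$ consist of the pairs $(c\,\vec M,\ c\,\vec N)$ with $c$ in the collection and every $(M_i,N_i)\in r$.

**Proposition 6** For such a collection, $\mathtt{gfp}\,G'=\mathtt{diag}(\mathtt{gfp}\,F')$. Every system of equations

$$h\,a=c_a\,(h\,b_{a,i})_i\qquad(a\in S),$$

with each $c_a$ in the collection and each $b_{a,i}\in S$, has exactly one solution in trees. Its values belong to $\mathtt{gfp}\,F'$.

**Proof** Let $r\subseteq G'r$, and define bad nodes as in Lemma 1. If $p$ belongs to $c\,\vec M$ but not to $c\,\vec N$, then $p=s_i\,q$ for some $i$ and some $q\in M_i\setminus N_i$. If $p$ has a zero at $n$, then $q$ has a zero at a smaller index. The same holds with $\vec M$ and $\vec N$ exchanged. Thus there are no bad nodes, and $r$ is a diagonal set. Since $G'(\mathtt{diag}\,X)=\mathtt{diag}(F'X)$, the calculation in Proposition 2 gives the first claim.

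Guarded operations are monotone, so a solution $h$ exists as in Proposition 3. For two solutions, the relation $r=\{(h_1\,a,\ h_2\,a)\mid a\in S\}$ satisfies $r\subseteq G'r$ and is therefore diagonal. Finally, $h[S]\subseteq F'(h[S])$. ∎

# 6 Conclusions

The coinduction and corecursion principles for Paulson's lazy lists follow from equation (1), one least counterexample and the Knaster–Tarski argument. The table shows what has been removed.

| | Paulson [4] | This paper |
|---|---|---|
| Approximation machinery | `ndepth`, `ntrunc`, `lcorf` | none |
| Facts about constructors used for equality | truncation laws for atoms, pairs, injections and `CONS` | equation (1) |
| Bisimilar lists are equal | take-lemma and complete induction | Lemma 1 |
| Converse inclusion | a separate coinduction | part of the same calculation |
| Existence of corecursive functions | higher-order primitive recursion, unions and a second induction | monotonicity |

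The proofs use only HOL reasoning, but I have not checked them by machine.

The later Isabelle theory of Paulson and Wenzel [6] keeps the design of [4]. Paulson's version for set theory [5] also obtains existence from a union of approximations. It obtains uniqueness by transfinite induction on the truncations $M\cap V_\xi$. Two ideas used here nevertheless occur in his work in special cases. He defines the constant list as a least fixedpoint [4, §6.1], and Proposition 3 applies that device to all seeds at once. He also uses a descent through individual elements to show that a non-well-founded tuple built without atoms is empty [5, Proposition 3].

Induction on positions is a standard technique, and I claim no novelty for it. It proves the uniqueness part of Arden's rule [1], and Rutten [7] uses it to show that bisimilar languages are equal. Lemma 1 adapts their argument.

The closest elementary treatment of trees is Czajka's [2, Theorem 2.4 and Proposition 2.10], where terms over a signature are partial functions on paths. He proves that bisimilarity is equality by an induction on paths. His sketch of corecursion uses a sequence of approximations, a well-formedness check and three further inductions. Working in the lattice of all sets of nodes removes the approximations and these three inductions, and reduces well-formedness to the inclusion $h[S]\subseteq F(h[S])$. Proposition 6 shows that the saving is not peculiar to lists.

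One can also change the representation. Lean's mathematical library [3] codes a lazy list as a sequence of optional values that, once empty, remains empty. Induction on the index then shows that bisimilar sequences are equal, while corecursion calls for iterating the step function and checking the side condition. This does not prove Proposition 2. To transfer the result, one must show that a member of $\mathtt{LList}\,A$ is determined by its sequence of elements, which is the work done by Lemma 1.

Traytel, Popescu and Blanchette [9] construct codatatypes in HOL for bounded natural functors, using cardinality arguments. Their theory covers unordered branching, such as recursion through the finite powerset. The present argument relies on each subtree having a fixed position, and I make no claim about those types.
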